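# On Estimating the Average Degree of a Directed Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short random walk can estimate the average degree of an undirected network, because the bias of the walk is known. In a directed network whose links can only be followed forward, the bias is unknown. Dasgupta, Kumar, and Sarlós asked whether random walks can still solve the problem. We answer this question in the model where a node shows its out-links and the *number* of its in-links, as a profile with a follower count does.

We give a random walk with a back button that estimates the average degree $d$ within $1\pm\epsilon$ using $O(K\tau^2d/\epsilon^2)$ queries, plus a start-up cost that depends on the seed and only polylogarithmically on the network size. Here $\tau$ and $K$ are the mixing time and congestion of the *backward* walk, which the crawler cannot run. We prove that every algorithm needs $\Omega(K\tau^2d/(\epsilon^2\log^2\tau))$ queries. Thus the dependence on mixing time, which is linear for undirected networks, is quadratic for directed ones, up to logarithmic factors. We also show that fast mixing of the forward walk is no substitute, and that the problem needs linearly many queries without follower counts.

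**Keywords:** Graph sampling; Directed graphs; Random walks; Query complexity

## 1. INTRODUCTION

A biased sample can be corrected if its bias is known. Crawling methods for measuring online networks rest on this principle. A random walk on an undirected graph visits each node in proportion to its degree, and the degree is visible. Dasgupta, Kumar, and Sarlós [8] built on this to show that the average degree is much cheaper to estimate than the number of nodes or edges. At constant accuracy, the cost is now known to be essentially the mixing time multiplied by the average degree [2, 7].

Many networks are directed, and their interfaces often do not list in-links. The stationary probability of a node then has no local formula. A Metropolis–Hastings correction is unavailable, since a step cannot be reversed. The paper [8] closes by asking whether the degrees of a directed graph can be estimated from distributions that random walks implement efficiently. Later evidence was discouraging: estimating the size of a directed graph can take linearly many queries even if the graph is sparse, has small diameter, and mixes rapidly [14].

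In this work we assume that a query returns the out-links of a node and its in-degree. The crawler starts from one seed. It cannot list in-links or jump to a random node, and it knows only a crude upper bound on the network size.

**Our results.** The complexity is governed by the walk that follows a random *in*-link at each step. Let $\tau$ be its mixing time. Let $K$ be its congestion, the largest factor by which it can inflate the probability of a node when started from the in-degree distribution. Undirected and Eulerian graphs have $K=1$.

(i) We estimate the average degree $d$, and the mean of any bounded node attribute, with
$$O\!\left(\frac{K\tau^2d}{\epsilon^2}+KR^2\tau^2\log^2\frac{RU}{\epsilon}\right)$$
queries (Theorem 7). Here $U$ bounds the number of edges and $R$ measures the quality of the seed.

(ii) Every algorithm needs
$$\Omega\!\left(\frac{K\tau^2d}{\epsilon^2\log^2\tau}\right)$$
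queries, even on strongly connected graphs with $R=O(1)$ and $U$ polynomial in the other parameters (Theorem 14). So (i) is optimal in $K$, $\tau$, $d$, and $\epsilon$ jointly, up to logarithmic factors.

(iii) The use of the backward walk is not an artifact of our analysis. A lower bound of $\Omega(\tau^2/\epsilon^2)$ holds even if the forward walk mixes in $O(1)$ steps and gives each of the $n$ nodes probability $\Omega(1/n)$ (Theorem 13).

(iv) In-degrees give an exponential saving. There are bounded-degree graphs on which (i) costs $O(\log^4n)$ queries, while a crawler without in-degrees needs $\Omega(n)$ (Theorem 17).

Our walk also estimates $n$ and the number of edges $m$ with $\sqrt m\cdot\mathrm{polylog}(U)$ queries when $K,R,\tau,1/\epsilon$ are polylogarithmic (Corollary 10).

## 2. RELATED WORK

Three lines of work bear on this paper: estimating the average degree, sampling directed graphs, and Monte Carlo methods on trees of paths.

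Estimation from uniformly random nodes was studied by Feige [11] and Goldreich and Ron [12]. Beretta, Chakrabarty, and Seshadhri [3] obtain nearly tight bounds when random edges are also available. For crawling undirected graphs, [8] was followed by work on uniform sampling [6] and on parameter estimation from trajectories [2]. Chierichetti and Haddadan [7] proved that bounded attributes need $\Theta(\tau d/\epsilon^2)$ queries and that the average degree needs $\Omega(\tau d)$.

For directed graphs, the samplers in [19, 20] build an undirected graph during the crawl and use jumps to random nodes. Kanade, Mallmann-Trenn, and Verdugo [14] formalized access to out-links and in-degrees, and proved the linear lower bound mentioned above. They asked whether some reasonable class of directed graphs admits sublinear size estimation. Corollary 10 gives such a class.

The closest algorithm is due to Lee, Kang, and Eun [17]. They observed that in-degrees suffice to make a prescribed distribution the left eigenvector of a locally computable matrix. They approach this distribution with a reinforced walk, which converges as the number of steps grows. The identity $\nu M=\nu$ below is a rescaled form of their observation. We know of no earlier query bound in this model, for a general class of non-Eulerian graphs, that is polylogarithmic in the network size.

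Reweighting by a backward kernel is standard in sequential Monte Carlo [9]. Backtracking on a tree of partial solutions is due to Sinclair and Jerrum [21], and a branching counterpart appears in [1]. Fagin et al. [10] studied walks with a back button as a model of browsing. The correspondence between walk excursions and branching processes goes back to Harris [13]. Our main lower bound uses a noisy version of the combination locks familiar from reinforcement learning, e.g., [16].

## 3. PRELIMINARIES

Let $G$ be a directed graph with $n$ nodes, $m$ edges, and adjacency matrix $A$. Loops and parallel edges are allowed. Write $d^+(v)$ and $d^-(v)$ for the out- and in-degree of $v$, and assume $d^-(v)\ge1$. Both degrees have average $d=m/n\ge1$. For a measure $\mu$, write $\mu(f)=\sum_v\mu(v)f(v)$.

A *crawler* is given a seed $s$ and may query any node whose identifier it has seen. A query to $v$ returns $d^-(v)$, the identifiers of the out-neighbors of $v$, and an attribute $F(v)\in[0,1]$. Identifiers are arbitrary. A crawler *estimates $d$ with $Q$ queries* if, with probability at least $2/3$, it halts within $Q$ queries and returns a value in $(1\pm\epsilon)d$. Our algorithms need only the two degrees and one random out-neighbor per step.

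The *backward walk* has transition matrix $B(v,u)=A(u,v)/d^-(v)$. Let
$$\Delta(t)=\max_{u,v}\|B^t(u,\cdot)-B^t(v,\cdot)\|_{\rm TV}.$$
The *mixing time* $\tau$ is the least $t$ with $\Delta(t)\le1/2$, and we assume it is finite. Then $B$ has a unique stationary distribution $h$. We use the standard facts [18] that
$$\Delta(t)\le2^{-\lfloor t/\tau\rfloor},\qquad |B^t(v,u)-h(u)|\le\Delta(t),\qquad \|\mu B^t\|_1\le\Delta(t)\|\mu\|_1\ \text{ if }\mu(1)=0. \tag{1}$$

Let $\nu(v)=d^-(v)/m$, and define
$$Z_t(v)=\frac{(\nu B^t)(v)}{\nu(v)},\qquad \rho(v)=\frac{h(v)}{\nu(v)}=\lim_{t\to\infty}Z_t(v).$$
The *congestion* and the *seed ratio* are
$$K=\sup_{t,v}Z_t(v),\qquad R=\sup_t\frac{Z_t(s)}{\rho(s)}.$$
The seed ratio is finite exactly when every node is reachable from $s$.

**LEMMA 1.** *If $0<\rho_{\min}\le\rho\le\rho_{\max}$, then $K\le\rho_{\max}/\rho_{\min}$ and $R\le1/\rho_{\min}$.*

PROOF. Since $\nu\le h/\rho_{\min}$ and $hB=h$, we have $Z_t\le\rho/\rho_{\min}$. □

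Eulerian graphs therefore have $K=R=1$. For another example, take a random directed graph with prescribed in- and out-degrees between 2 and a constant. With high probability $\tau=O(\log n)$ [4] and $h$ is uniform up to polylogarithmic factors [5]. Hence $K$ and $R$ are polylogarithmic for every seed.

Periodicity is not an obstacle. The crawler can pretend that each $v$ has $d^-(v)$ extra loops, which replaces $B$ by $(I+B)/2$ and doubles $d$.

We will use two classical inequalities.

**THEOREM 2 (Kolmogorov).** *If $D_j$ are the partial sums of independent random variables with finite variances, then $\Pr[\max_{j\le J}|D_j-E D_j|\ge x]\le\mathrm{var}(D_J)/x^2$.*

**THEOREM 3 (Pinsker; see [22]).** *Probability distributions satisfy $\mathrm{KL}(\mu\|\mu')\ge2\|\mu-\mu'\|_{\rm TV}^2$.*

We also use the chain rule for KL divergence, and the bound $(p-p')^2/(p'(1-p'))$ on the divergence between Bernoulli distributions with means $p$ and $p'$.

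## 4. ESTIMATION WITH A BACK BUTTON

If in-links could be followed, we would choose uniformly among all $d^+(v)+d^-(v)$ links at the current node $v$. Our walk makes the same choice. When it chooses an in-link, however, it presses the back button. It keeps its history on a stack, with the seed at depth 0.

```
Algorithm 1  Excursion(s, b, L)
  push s on an empty stack
  while the stack is not empty do
    v ← top node;  t ← its depth
    if t = b + L then pop
    else with probability d⁻(v)/(d⁻(v) + d⁺(v)) pop,
         and otherwise push a uniformly random out-neighbor of v
  return the multiset of nodes pushed at depths b+1, ..., b+L
```

We will show that an excursion returns each node with expected multiplicity almost exactly proportional to its in-degree. We can then use a ratio estimator as in [8].

From here through Section 5, $\tau,K,R,U$ are integer upper bounds on the mixing time, the congestion, the seed ratio, and $m$. Let $0<\epsilon\le1/2$, let $C$ be a sufficiently large absolute constant, and set
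$$\eta=\epsilon/100,\qquad b=2\tau\lceil\log_2(RU/\eta)\rceil,\qquad L=Rb.$$

```
Algorithm 2  Back&Count(s, τ, K, R, U, ε)
  r₁ ← C·K·τ²/ε²;  r₂ ← C·K·L²
  N, S, S_F ← 0
  while S < r₁ or N < r₂ do
    for each v returned by Excursion(s, b, L) do
      N ← N + 1;  S ← S + 1/d⁻(v);  S_F ← S_F + F(v)/d⁻(v)
  return N/S and S_F/S
```

The stopping rule removes any need to guess $d$. Since the sums can be updated during an excursion, the algorithm stores only the stack and three counters.

## 5. PROPERTIES OF THE ESTIMATOR

Call each push a *visit*. Its *children* are the visits pushed directly on top of it. A visit to $v$ at depth less than $b+L$ has a geometric number of children, with mean $d^+(v)/d^-(v)$. The children are independent uniform out-neighbors, and their subtrees are independent. An excursion is therefore a branching process with mean matrix
$$M(u,v)=A(u,v)/d^-(u).$$

Both $\nu(u)M(u,v)$ and $\nu(v)B(v,u)$ equal $A(u,v)/m$. By induction,
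$$\nu(u)M^t(u,v)=\nu(v)B^t(v,u). \tag{2}$$
In particular, $\nu M=\nu$ and $M^t1=Z_t$.

Let $x_t=M^t(s,\cdot)$ be the vector of expected visits at depth $t$. Let $I=\{b+1,\dots,b+L\}$, and let $Y(f)$ be the sum of $f$ over the output of one excursion. Put $a=L\rho(s)$.

### 5.1 Bias and variance of an excursion

**LEMMA 4.** *For $t\ge b/2$ and all $v$, we have $x_t(v)\in(1\pm\eta)\rho(s)\nu(v)$. Consequently,*
$$|EY(f)-a\nu(f)|\le\eta a\,\nu(|f|),$$
*and an excursion makes at most $3a$ visits in expectation.*

PROOF. By (2), $x_t(v)=\rho(s)\nu(v)B^t(v,s)/h(s)$. Since $Z_0(s)=1$, we have $\rho(s)\ge1/R$, and so $h(s)\ge1/(RU)$. For $t\ge b/2$, (1) gives
$$|B^t(v,s)-h(s)|\le\eta/(RU)\le\eta h(s).$$
This proves the first claim, and summing over $I$ proves the second. Depths $0,\dots,b$ receive $\sum_{t\le b}Z_t(s)\le(b+1)R\rho(s)\le3a/2$ expected visits. The other depths receive at most $(1+\eta)a$. □

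Visits within an excursion are highly correlated. To measure the influence of one visit, define
$$G_t^f=\sum_{j\in I,\ j\ge t}|M^{j-t}f|.$$

**LEMMA 5.** *For all $f$ and $f'$,*
$$|\mathrm{cov}(Y(f),Y(f'))|\le2\sum_{t=0}^{b+L}x_t\big(G_t^fG_t^{f'}\big).$$

PROOF. A visit to $v$ at depth $t$, together with its descendants, contributes $g_t(v)$ to $Y(f)$ in expectation, where $g_t=\sum_{j\in I,\,j\ge t}M^{j-t}f$. Define $g'_t$ likewise.

Reveal the tree one depth at a time. The increment of the Doob martingale of $Y(f)$ from depth $t$ to $t+1$ has one term for each visit at depth $t$, and these terms are conditionally independent. Each is the centered sum of $g_{t+1}$ over the children of that visit.

A geometric variable $X$ on $\{0,1,\dots\}$ with mean $\gamma$ has $E[X(X-1)]=2\gamma^2$. Hence the sums of two functions $\phi,\psi$ over the children of a visit to $v$ have covariance $M(\phi\psi)(v)+M\phi(v)\,M\psi(v)$. Orthogonality of martingale increments gives
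$$\mathrm{cov}(Y(f),Y(f'))=\sum_{t<b+L}\Big[x_{t+1}(g_{t+1}g'_{t+1})+x_t\big(Mg_{t+1}\cdot Mg'_{t+1}\big)\Big].$$
Finally, $|g_t|\le G_t^f$ and $|Mg_{t+1}|\le G_t^f$, and likewise for $f'$. □

The size of an excursion fluctuates on a scale set by $L$. For a centered function, the influence of a visit fades after about $\tau$ levels. This difference keeps $R$ and $\log U$ out of our leading term.

**LEMMA 6.**
*(i) If $f\ge0$, then $E[Y(f)Y(1)]\le6KL^2\,EY(f)$.*

*(ii) If $\nu(f)=0$, $\nu(|f|)\le2$, and $|f|\le d$, then $\mathrm{var}(Y(f))\le100Kd\tau^2a$.*

PROOF. (i) We have $G_t^1\le KL$ and $x_t(G_t^f)\le EY(f)$. Lemma 5 bounds the covariance by $2(b+L+1)KL\,EY(f)\le5KL^2\,EY(f)$. Also $EY(1)\le KL$.

(ii) By (2) and (1),
$$\nu(|M^jf|)=\|(\nu f)B^j\|_1\le2\Delta(j),$$
where $\nu f$ is the pointwise product. Moreover $|M^jf|\le dZ_j\le Kd$. Thus $\nu((M^jf)^2)\le2Kd\,\Delta(j)$. The triangle inequality in $L^2(\nu)$ gives
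$$\nu\big((G_t^f)^2\big)\le2Kd\Big(\sum_{j\ge0}\sqrt{\Delta(j)}\Big)^2\le24Kd\tau^2.$$
There are at most $2L$ depths $t\ge b/2$. By Lemma 4, they contribute at most $49Kd\tau^2a$ to the sum in Lemma 5.

For $t<b/2$, only powers $M^j$ with $j>b/2$ occur in $G_t^f$. Since $\nu\ge1/m$, we have $|M^jf|\le2m\Delta(j)$. Hence $G_t^f\le4\tau\eta\le\tau$. As $x_t(1)=Z_t(s)\le R\rho(s)$, these depths contribute at most $\tau^2a/2$. □

### 5.2 Query complexity of Back&Count

**THEOREM 7.** *Let $\bar F=\frac1n\sum_vF(v)$. With probability at least $2/3$,* Back&Count *halts within*
$$O\!\left(\frac{K\tau^2d}{\epsilon^2}+KR^2\tau^2\log^2\frac{RU}{\epsilon}\right)$$
*steps, and its outputs satisfy $N/S\in(1\pm\epsilon)d$ and $|S_F/S-\bar F|\le\epsilon$.*

PROOF. Let $W=dr_1+r_2$ and $J=\lceil2W/a\rceil$. Since $a\le KL\le W$, we have $2W\le Ja\le3W$. Imagine running $J$ excursions regardless of the stopping rule.

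The functions
$$f_0=\frac d{d^-}-1,\qquad f_1=\frac{d\,(F-\bar F)}{d^-}$$
both satisfy the hypotheses of Lemma 6(ii). For either one, let $D_j$ be the sum of $Y(f)$ over the first $j$ excursions. For $j\le J$, Lemmas 4 and 6 give
$$|ED_j|\le6\eta W=0.06\,\epsilon W,\qquad \mathrm{var}(D_J)\le300Kd\tau^2W\le300\epsilon^2W^2/C.$$
By Theorem 2, with probability $1-O(1/C)$ the following holds after each of the $J$ excursions:
$$|dS-N|\le\epsilon W/10,\qquad d\,|S_F-\bar FS|\le\epsilon W/10. \tag{3}$$

After $J$ excursions, $N$ has mean at least $1.98W$. By Lemma 6(i), its variance is at most $19W^2/C$. So $N\ge1.5W$ with probability $1-O(1/C)$. Together with (3), this gives $dS\ge W$, and the algorithm stops within $J$ excursions.

When it stops, $dS+N\ge W$, so (3) gives $dS\ge0.45W$. Dividing (3) by $dS$ proves both accuracy claims.

The $J$ excursions make at most $9W$ visits in expectation, and hence at most $90W$ with probability at least $0.9$. Each visit costs one push, one pop, and at most one query. □

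**REMARK 8.** Choose one returned visit with probability proportional to $1/d^-$. Applying the accuracy bound to indicator attributes shows that this node is within total variation distance $\epsilon+O(1/C)$ of uniform.

**REMARK 9.** A few highly congested nodes need not be harmful. Suppose that $\nu(Z_t^3)\le K_0^2$ and $x_t(\rho^2)\le K_0\rho(s)$ for all $t$. Then Theorem 7 holds for any input $K\ge K_0\sqrt d$, whatever the true congestion.

Indeed, in Lemma 6(ii), Cauchy–Schwarz gives
$$\nu((M^jf)^2)\le\nu(|M^jf|)^{1/2}\,\nu((dZ_j)^3)^{1/2}\le Kd\sqrt{2\Delta(j)},$$
which changes only the constant. Next, Lemma 5 gives $\mathrm{var}(Y(1))=O(KL^2a)$. To see this, use $\nu(Z_j^2)\le K_0$ at depths $t\ge b/2$. At the other depths, use $Z_j\le\rho+1/R$ for $j\ge b/2$. Finally, the hypothesis at $t=0$ gives $a\le KL$. The proof of Theorem 7 uses nothing else about $K$.

### 5.3 Counting nodes and edges

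Weighted collisions, as used for undirected graphs in [2, 15], can also be counted between excursions.

**COROLLARY 10.** *Both $m$ and $n$ can be estimated within $1\pm\epsilon$ using*
$$O\!\left(\frac{K\tau^2}{\epsilon^2}\Big(d+\sqrt m\,R^2\log^2\frac{RU}\epsilon\Big)\right)$$
*queries.*

PROOF. Put $\Lambda=KL^2$ and $r=C\Lambda^2/\epsilon^4$. For independent excursions with output multiplicities $Y_v$ and $Y'_v$, let $\chi=\sum_vY_vY'_v/d^-(v)$. For $J=1,2,4,\dots$, run two fresh batches of $J$ excursions. Let $N,N'$ be their output sizes, and let $X$ be the sum of $\chi$ over the $J^2$ pairs. Stop when $X\ge r$, and return $NN'/X$.

Write $\mu=(Ja)^2/m$. Lemma 4 gives $EX\in(1\pm3\eta)\mu$ and $E[\chi\mid Y]\le2aY(1)/m$. Since $\chi\le Y(1)Y'(1)$, Lemma 6(i) gives
$$E\chi^2\le\sum_v\frac{E[Y_vY(1)]^2}{d^-(v)}\le36\Lambda^2E\chi.$$
Therefore
$$\mathrm{var}(X)\le J^2E\chi^2+2J^3E\big[E[\chi\mid Y]^2\big]=O\!\left(\Lambda^2\mu+\frac{\Lambda\mu^2}{Ja}\right).$$
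Also $\mathrm{var}(N)=O(\Lambda Ja)$.

The first round has $\mu\le\Lambda^2\le r/100$. By Markov's inequality and a geometric sum, the probability of stopping in any round with $\mu\le r/100$ is at most $0.02$.

At most five rounds have $r/100<\mu\le8r$, and one of them has $\mu\ge2r$. In these rounds $Ja\ge\sqrt\mu\ge\sqrt C\Lambda/(10\epsilon^2)$. By Chebyshev's inequality, with probability $1-O(C^{-1/2})$ all of them have $X\in(1\pm\epsilon/10)\mu$ and $N,N'\in(1\pm\epsilon/10)Ja$. The procedure then stops in one of them and returns a value in $(1\pm\epsilon)m$.

The rounds with $\mu\le8r$ make $O(\sqrt{mr})$ visits in expectation, and Markov's inequality gives the query bound for $m$. For $n=m/d$, combine this with Theorem 7, using accuracy $\epsilon/3$ and medians of a constant number of runs. □

## 6. LOWER BOUNDS

We first reduce crawling to a game on a small hidden Markov chain. In Sections 6.1–6.3, we take $\epsilon\le1/20$ and $q=\lfloor1/(10\epsilon)\rfloor\ge2$.

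### 6.1 From plans to graphs

A *plan* is a strongly connected directed graph on a set of *states*, with rational edge weights $w(i,j)$. It has an initial state $o$ with $w(o,o)>0$, and one *marked* state other than $o$. Let $w^+(i)$ and $w^-(i)$ be the total weights leaving and entering $i$.

To turn a plan into a graph, scale the weights to integers. Let $\Pi$ be a common multiple of all nonzero $w(i,j)$ and all $w^+(i)$. For an integer $P\ge2$, set
$$\Gamma=\Pi^3P,\qquad D=\Pi^5P,\qquad g_{ij}=\frac{w^+(i)\,w^+(j)\,\Pi P}{w(i,j)}.$$
Then $P$ divides $g_{ij}$, and $g_{ij}$ divides $\Gamma$. State $i$ becomes the class of nodes
$$V_i=\{i\}\times\mathbb Z_\Gamma\times\mathbb Z_{w^+(i)\Gamma}.$$
When $w(i,j)>0$, we put an edge from $(i,x,y)$ to $(j,x',y')$ exactly if $y\equiv x'\pmod{g_{ij}}$. The seed is $(o,0,1)$.

A node of $V_i$ has $Dw(i,j)/w^+(i)$ out-neighbors in $V_j$. A node of $V_j$ has $Dw(i,j)/w^+(j)$ in-neighbors in $V_i$. So all out-degrees equal $D$, and the in-degree in $V_j$ is $Dw^-(j)/w^+(j)$. There are $D\Gamma^2w(i,j)$ edges from $V_i$ to $V_j$.

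Finally, we subdivide each edge leaving the marked class by a *middle node*. Let $w_{\rm all}$ be the total weight of the plan and $w_*$ the weight leaving the marked state. The graph has average degree
$$\frac{w_{\rm all}+w_*}{w_*+w_{\rm all}/D}\in\left[\frac{\bar d}{1+\bar d/D},\ \bar d\right],\qquad\text{where }\ \bar d=\frac{w_{\rm all}+w_*}{w_*}. \tag{4}$$

Regard the middle nodes on each edge of the plan as a further class, and subdivide the plan accordingly. The backward walk then moves from class $j$ to class $i$ with probability $w(i,j)/w^-(j)$. Also, $Z_t$ is constant on classes and satisfies
$$Z_{t+1}(i)=\frac1{w^-(i)}\sum_jw(i,j)Z_t(j). \tag{5}$$

Two consecutive steps conditioned to stay in $V_o$, both forward or both backward, end at a uniform node of $V_o$. The first step makes one coordinate uniform. The second transfers its residue modulo $g_{oo}$ to the other coordinate and redraws everything else. Every node has paths to and from $V_o$, so the graph is strongly connected.

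**LEMMA 11.** *Let $T\ge2$. Suppose the backward walk reaches $V_o$ from every node in expected time $O(T)$, and leaves $V_o$ with probability at most $1/T$ per step. Then the mixing time is $O(T)$ and the seed ratio is $O(1)$.*

PROOF. For some $t_0=O(T)$, the walk reaches $V_o$ by time $t_0-2$ with probability at least $1/2$. It then stays until time $t_0$ with probability at least $(1-1/T)^{t_0}=\Omega(1)$. Thus $B^{t_0}(u,v)\ge\alpha/|V_o|$ for all $u$ and all $v\in V_o$, where $\alpha>0$ is a constant.

It follows that $\Delta(t_0)\le1-\alpha$, and submultiplicativity of $\Delta$ bounds the mixing time. It also follows that $h(s)\ge\alpha/|V_o|$. Since $\nu B^t$ is constant on $V_o$, we have $(\nu B^t)(s)\le1/|V_o|$. The seed ratio is therefore at most $1/\alpha$. □

The *label* of a state $i$ consists of the ratio $w^-(i)/w^+(i)$ and whether $i$ is marked. In the *game* of a plan, a player grows a tree whose root has state $o$. A move selects an existing point, of some state $i$, and gives it a new child. The child has state $j$ with probability $w(i,j)/w^+(i)$. The player sees only labels.

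**LEMMA 12.** *Take two plans with the same states, initial state, and labels, whose values of $\bar d$ differ by a factor of at least $1+1/(2q)$. Build both graphs with the same $\Pi$ and $P$, where $P\ge200Q^2+100q\bar d$ for both plans. Suppose a crawler estimates the average degree of both graphs with $Q$ queries. Then some strategy with at most $Q$ moves has transcripts in the two games with KL divergence at least $1/6$.*

PROOF. By (4), the two average degrees differ by a factor of at least $1+1/(3q)>(1+\epsilon)/(1-\epsilon)$. So the crawler, stopped after $Q$ queries, distinguishes the graphs with advantage at least $1/3$.

Assign identifiers by a uniformly random injection into a common set, and sort each returned list by identifier. We may work in the unsubdivided graph if each answer says whether the class is marked, since the middle nodes can then be simulated. We may also assume that no node is queried twice.

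Call $y\bmod P$ the *color* of $(i,x,y)$. Every out-neighbor of this node has $x$-coordinate congruent to that color modulo $P$. Hence, while the queried nodes have distinct nonzero colors, their lists are disjoint and avoid the seed. During this time we can answer each query with $D$ fresh random identifiers. We decide which out-neighbor an identifier denotes only when it is queried, by drawing without replacement.

Now draw with replacement instead. The state of each new node follows the law of the game, and its color is uniform and independent of the past. A repeated draw repeats a color. So the crawl and the game can be coupled until a color repeats or equals zero. This has probability at most $2Q^2/P\le1/100$.

The resulting strategy is the same for both plans and has advantage at least $1/3-2/100>0.3$. Apply Theorem 3. □

In both applications below, the weights take $O(1)$ distinct values. After scaling, these are polynomially bounded in the parameters. We may assume that $Q$ is below the claimed bound, so $\Pi$, $P$, and $m$ are polynomially bounded too.

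### 6.2 Forward mixing does not help

On undirected graphs, it suffices that the forward walk mixes quickly and gives every node enough probability. On directed graphs, these properties give no bound at all.

**THEOREM 13.** *For all sufficiently large $\tau$, estimating the average degree requires $\Omega(\tau^2/\epsilon^2)$ queries on strongly connected graphs with backward mixing time at most $\tau$ and with $K,R,d=O(1)$. This holds even if $m\le(\tau/\epsilon)^{O(1)}$, the forward walk mixes in $O(1)$ steps, and its stationary distribution is $\Omega(\nu(v)+1/n)$ at every node $v$.*

PROOF. Take an integer $\ell\ge4$. For $\theta\in\{0,1\}$, let $\ell_1=\ell(1+\theta/q)$ and $\ell_2=\ell(1-\theta/q)$. Use states $1,2,z$, where $1$ is marked and $o=2$. For $i=1,2$, set
$$w(z,i)=1,\qquad w(i,i)=\ell_i-1,\qquad w(i,z)=\ell_i+1.$$
The ratios $w^-/w^+$ are $1/2$, $1/2$, and $\ell+1$, whatever $\theta$ is. We have $\bar d=1+(2\ell+1)/\ell_1\le4$. Its second term exceeds 1 and changes by the factor $1+1/q$. So $\bar d$ changes by a factor of at least $1+1/(2q)$.

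Each of the five classes of the subdivided graph has $\nu$-measure at least $1/16$. Hence the congestion is at most 16.

The backward walk reaches $V_z$ in expected time $O(\ell)$, and then enters $V_2$ with probability at least $1/4$. It leaves $V_2$ with probability at most $2/\ell$. Lemma 11 gives mixing time $O(\ell)$ and seed ratio $O(1)$, so we may take $\ell=\Theta(\tau)$.

All nonzero forward transition probabilities between classes are at least $1/4$. The argument of Lemma 11 therefore shows that the forward walk mixes in $O(1)$ steps. Its stationary distribution is uniform on each class and gives each class mass $\Omega(1)$. This proves the last claim of the theorem.

In the game, $\theta$ affects only the probabilities $1/2-1/(2\ell_i)$ of staying at $i$, and their complements. These change by at most $1/(\ell q)$. Each move thus contributes $O(1/(\ell q)^2)$ to the divergence, even if all states are revealed. Lemma 12 gives $Q=\Omega(\ell^2q^2)$. □

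### 6.3 A bound in all four parameters

**THEOREM 14.** *There is a constant $c$ such that the following holds for all $K,\tau,d\ge c$ and $\epsilon\le1/20$. Consider the strongly connected graphs with congestion at most $K$, mixing time at most $\tau$, average degree at most $d$, seed ratio at most $c$, and at most $(K\tau d/\epsilon)^c$ edges. Estimating the average degree on these graphs requires*
$$\Omega\!\left(\frac{K\tau^2d}{\epsilon^2\log^2\tau}\right)$$
*queries.*

The idea is to place most nodes behind combination locks. Only a fraction $p=\Theta(1/(Kd))$ of the locks lead to these nodes, and the rest are decoys. To estimate $p$, the crawler must open $\Omega(1/(p\epsilon^2))$ locks. A wrong turn inside a lock only shifts the bias of a coin by $1/\ell$, where $\ell=\Theta(\tau/\log\tau)$. Each opening therefore costs $\Omega(\ell^2)$ queries.

Take integers $\kappa\ge1$, $\beta\ge4$, and $\ell\ge2$. For $\theta\in\{0,1\}$, put
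$$k=\lceil6\log_2\ell\rceil,\qquad T=k\ell,\qquad p=\frac{1+\theta/q}{\kappa\beta},\qquad p_1=p,\qquad p_0=1-p.$$
Note that $T\ge12$ and $\kappa p\le1/2$.

The plan has *stages* $(\sigma,i)$ for $\sigma\in\{0,1\}$ and $1\le i\le k$, and five other states. We write $(1,k+1)$ for gate and $(0,k+1)$ for sink. The initial state is start, and pool is marked.

| State | Outgoing weights | $w^-$ | $w^+$ |
|---|---|---|---|
| start | $T$ to itself; $p_\sigma$ to each $(\sigma,1)$ | $T+1$ | $T+1$ |
| $(\sigma,i)$ | $p_\sigma(\ell-1)$ to itself; $p_\sigma$ to $(\sigma,i+1)$; $p_\sigma$ to junk; $p_\sigma(\ell-1)$ to sink | $p_\sigma\ell$ | $2p_\sigma\ell$ |
| junk | $k(\ell-1)$ to itself; $k(\ell+1)$ to sink | $T$ | $2T$ |
| gate | $\kappa p$ to pool | $p$ | $\kappa p$ |
| pool | $\kappa pT$ to itself; $p$ to sink | $\kappa p(T+1)$ | $p(\kappa T+1)$ |
| sink | $1$ to start | $2T+1$ | $1$ |

No label depends on $\theta$. All stages have the same label as junk.

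**LEMMA 15.** *Both plans have $\bar d\le6\beta+3$, and the two values differ by a factor of at least $1+1/(2q)$. Both graphs have mixing time $O(T)$, seed ratio $O(1)$, and congestion at most $\kappa+12$.*

PROOF. From the table,
$$\bar d=2+\frac{\kappa}{\kappa T+1}+\frac{5T+2}{p(\kappa T+1)}.$$
The first two terms sum to at most 3. The last lies in $[3\beta,6\beta]$ and changes by the factor $1+1/q$. This proves the claims about $\bar d$.

The backward walk takes expected time $\ell$ to move down one stage, or to move from junk to a stage. It takes expected time $2T+1$ to move from pool to gate, counting middle nodes. It leaves gate, sink, and any middle node in one step. It therefore reaches start in expected time at most $3T+4$. It leaves start with probability $1/(T+1)$, so Lemma 11 applies.

It remains to bound the congestion using (5). The subdivided plan has total weight at most $6(T+1)$, so $Z_t(\mathrm{start})\le6$. Hence $Z_t(\mathrm{sink})\le3/T\le1$ for $t\ge1$.

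Pool and the middle classes have $w^+\le w^-$, and they lead only to one another and to sink. By induction, $Z_t\le1$ on them. Thus $Z_t(\mathrm{gate})\le\kappa$.

For $t\ge1$, let $e_t=2(1-1/\ell)^{t-1}$. We have $Z_1(\mathrm{junk})=2$ and
$$Z_{t+1}(\mathrm{junk})\le(1-1/\ell)Z_t(\mathrm{junk})+6/T.$$
So $Z_t(\mathrm{junk})\le e_t+6/k$. For a stage, it follows that
$$Z_{t+1}(\sigma,i)\le\Big(1-\frac1\ell\Big)Z_t(\sigma,i)+\frac1\ell\Big(Z_t(\sigma,i+1)+e_t+\frac9k\Big). \tag{6}$$

Let $c_i=\kappa+3+9(k+1-i)/k$. We claim that $Z_t(\sigma,i)\le c_i-e_t$ for $t\ge1$ and $i\le k+1$. This holds for $i=k+1$ by the bounds on gate and sink. It holds for $t=1$, since each stage has $Z_1=2$. For the inductive step, (6) gives
$$Z_{t+1}(\sigma,i)\le(1-1/\ell)(c_i-e_t)+c_i/\ell=c_i-e_{t+1}.$$
As $c_i\le\kappa+12$, the proof is complete. □

We now analyze the game. An *attempt* begins whenever a point in state start gets a child in state $(\sigma,1)$. It consists of that child and of the descendants reached from it through stages and junk alone. A move from a point of the attempt has one of three types:

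- It is a *drop* if it uses the last weight listed in its row of the table.
- It is an *opening* if it uses the weight $p_\sigma$ from $(\sigma,k)$ to $(\sigma,k+1)$.
- Otherwise, it is a *continuation*.

We tell the player the type of every such move and the state of every point outside the attempts. We also reveal $\sigma$ at an opening. This information determines all labels, so giving it can only increase the divergence.

**LEMMA 16.** *Under any strategy and for every $j$, the $j$th attempt has an opening among its first $\ell^2$ moves with probability at most $2/\ell^2$.*

PROOF. Give the attempt its own source of randomness, and fix all other randomness. Until the first opening, the point to be extended is a function of the preceding sequence of drops and continuations. Stop at the first opening or after $\ell^2$ moves.

A move is a drop with probability $(1-1/\ell)/2$ at a stage and $(1+1/\ell)/2$ at junk. Define a reference experiment in which a fair coin decides each drop, and the transitions conditioned on no drop are unchanged.

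In the reference experiment, toss the coins first. They determine the tree that the player would build if every non-drop were a continuation. This tree has at most $\ell^2$ leaves. Now generate the states down the tree. Along a fixed path, a departure from a stage is equally likely to be an advance or a move to junk, and junk is never left. So the path contains an opening with probability at most $2^{-k}$. By a union bound, the reference probability of an opening is at most $\ell^22^{-k}\le\ell^{-4}$.

The likelihood ratio of the true experiment to the reference experiment is a product of at most $\ell^2$ factors. Given the past, each factor is $1+1/\ell$ or $1-1/\ell$ with equal reference probability. The ratio therefore has second moment at most $(1+\ell^{-2})^{\ell^2}\le e$. By Cauchy–Schwarz, the true probability is at most $\sqrt{e\,\ell^{-4}}\le2/\ell^2$. □

PROOF OF THEOREM 14. In $Q$ moves, at most $Q$ attempts begin, and at most $Q/\ell^2$ of them receive more than $\ell^2$ moves. By Lemma 16, the expected number of attempts that are opened is at most $3Q/\ell^2$.

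The transition probabilities within an attempt do not depend on $\sigma$. We may therefore postpone drawing $\sigma$ until the first opening, and then draw it from the Bernoulli distribution with mean $p$. No other probability in the game depends on $\theta$.

Each such draw contributes at most $2/(\kappa\beta q^2)$ to the divergence between $\theta=0$ and $\theta=1$. The chain rule and Lemma 12 give
$$\frac16\le\frac{3Q}{\ell^2}\cdot\frac{2}{\kappa\beta q^2},\qquad\text{so}\qquad Q\ge\frac{\kappa\beta q^2\ell^2}{36}.$$
By Lemma 15, we may take $\kappa=\lfloor K\rfloor-12$, $\beta=\lfloor(d-3)/6\rfloor$, and $\ell=\Theta(\tau/\log\tau)$. □

### 6.4 Crawling without in-degrees

Linear lower bounds for general directed graphs appear in [14]. We show that, without in-degrees, one holds on graphs that are easy for Back&Count.

**THEOREM 17.** *There are bounded-degree graphs with $K,R=O(1)$ and $\tau=O(\log n)$ on which a crawler that is not told in-degrees needs $\Omega(n)$ queries to estimate $d$ within $1\pm1/3$.*

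PROOF. Let the *core* be the binary de Bruijn graph on $\{0,1\}^k$, whose edges delete the first bit and append a bit. Add a complete binary out-tree of depth $k$ rooted at $s$, and choose a secret leaf uniformly at random. Replace the loop at $0^k$ by an edge from $0^k$ to $s$ and an edge from the secret leaf to $0^k$.

Give every tree node off the path from $s$ to the secret leaf $r$ additional in-links from the core. Spread these so that each core node supplies at most $2r$. The average degree tends to $(4+2r)/3$, so the crawler must distinguish $r=3$ from $r=13$. Its view is independent of $r$ until it queries the secret leaf. Finding that leaf with constant probability takes $\Omega(2^k)=\Omega(n)$ queries.

A tree node off the path has in-degree at least 4 and at most two children, both off the path. Thus $Z_t\le2^{-t}$ there. The core and the path form an Eulerian subgraph with no entering edge. On this subgraph $Z_t\ge1$, and the maximum of $Z_t$ grows by at most $2r2^{-t}$ in step $t+1$. Hence $K,R\le1+4r$.

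The backward walk reaches the core within $k+1$ steps. There it prepends fair bits, and it leaves only by prepending 0 to $0^k$. With probability $1/2$, the first bit it prepends is 1. Given this, it stays in the core until time $2k+2$ with probability $1-O(k2^{-k})$, and its position is then within $o(1)$ of uniform on the core. So $\Delta(2k+2)\le1/2+o(1)$, and $\tau=O(k)$. □

## 7. CONCLUSIONS

We determined, up to logarithmic factors, the query complexity of estimating the average degree of a directed network from out-links and follower counts, starting at a seed of constant seed ratio. A random walk with a back button attains it. The cost depends on the backward walk and is essentially quadratic in its mixing time.

Several questions remain. We do not know whether the factor $\log^2\tau$ between the leading terms can be removed, or what the best dependence on the seed ratio is. The graphs in Theorem 14 have large maximum degree, and the bounded-degree case may be easier. Finally, our algorithm needs upper bounds on $\tau$, $K$, and $R$, and we have not measured these quantities on real networks.
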